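\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ini}{\mathtt{ini}}
\newcommand{\fin}{\mathtt{fin}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}

\title{Two-Clock Timed Automata at Algebraic Parameter Values:
Decidable up to Degree Two, Undecidable from Degree Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The most basic question about the feasible region of a parametric timed automaton is whether a given valuation belongs to it. We settle this membership problem for dense-time automata with two clocks and polynomial constraints, at every real algebraic valuation $\gamma$. For reachability and safety properties, it is decidable if and only if the field $\QQ(\gamma)$ has degree at most two. In every higher degree, reachability is r.e.-complete already with one parametric clock and one concretely constrained clock. In particular, reachability is undecidable for two-clock timed automata with constants in $\ZZ[\sqrt[3]{2}]$, and decidable for those with constants in $\ZZ[\sqrt2]$. We also construct a single automaton with one parametric clock, one concrete clock and linear constraints whose feasible region has undecidable membership at algebraic points.
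\end{abstract}

\section{Introduction}
\label{sec:intro}

The delays and time-outs of a real-time system are rarely known when its design begins. They are fixed later, and they may depend on each other through nonlinear relations. A designer therefore wants to know which values make the system correct or, at the very least, whether one proposed choice does.

\emph{Timed automata} (TAs) answer the second question when all timing constants are rational \cite{AD94}. \emph{Parametric timed automata} (PTAs) \cite{AHV93} were introduced for the first. Their constraints contain unknown constants, and the \emph{parameter synthesis problem} asks for the \emph{feasible region}, the set of valuations under which a property holds.

\subsection{Decidable parametric timed automata}

Synthesis is unsolvable in general, and the usual remedy is to limit the number of \emph{parametric} clocks, those that are compared with parameters. The other clocks are called \emph{concrete}. With one parametric clock and integer parameters, emptiness of the feasible region for reachability is decidable for the classical constraints, whatever the number of concrete clocks \cite{AHV93,BBLS15}.

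Dai, Chen, Liu, Xia, Zhan and Larsen \cite{Dai18} proposed to allow constraints that are polynomials in real parameters. For automata with a single clock, they split the parameter space by cylindrical algebraic decomposition (CAD) \cite{Collins75} and test one sample point in each cell. They treat concrete clocks separately, with linear expressions and integer parameters. It is natural to ask how much of the method survives when real parameters and concrete clocks occur together.

The sample points of a CAD are real algebraic, and in general they are irrational. So the method rests on the \emph{membership problem}: does the property hold at a given algebraic valuation? With one clock this is easy, since only the order of the constants matters. With three clocks, Miller \cite{Miller00} showed that irrational constants make reachability undecidable, and $\sqrt2$ suffices (see also \cite[Sect.~3.1]{Andre19}). His proof stores the two counters of a Minsky machine in two clocks and uses the third as a reference. A two-clock automaton retains only one real number after each reset, so that encoding is not available. We know of no earlier result that settles the two-clock case.

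\subsubsection{Contribution}
We show that for two clocks in dense time the answer is determined by the \emph{degree} $[\QQ(\gamma):\QQ]$ of the algebraic valuation $\gamma$.

\begin{enumerate}
\item At \emph{every} fixed algebraic valuation of degree at least three, reachability is r.e.-complete for PTAs with polynomial constraints, one parametric clock and one concrete clock (Theorem~\ref{thm:undec}).
\item At valuations of degree at most two, reachability and safety are decidable for all two-clock PTAs with polynomial constraints (Theorem~\ref{thm:dec}).
\item There is one PTA with linear constraints, one parametric clock and one concrete clock for which membership of algebraic valuations is undecidable (Corollary~\ref{cor:fixed}).
\end{enumerate}

The third statement rules out more than a synthesis algorithm. The feasible region of that automaton has no description at all from which membership of algebraic points could be decided. Table~\ref{tab:results} lists the membership results.

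\begin{table}
\centering
\caption{Membership for reachability properties in dense time. P-clocks are parametric clocks and NP-clocks are concrete clocks.}
\label{tab:results}
{\small
\begin{tabular}{|l|l|c|c|l|}
\hline
Valuation & Constraints & P-clocks & NP-clocks & Membership\\
\hline
rational & polynomial & any & any & decidable \cite{AD94}\\
algebraic & polynomial & 1 & 0 & decidable \cite{Miller00,Dai18}\\
\hline
degree $2$ & polynomial & \multicolumn{2}{c|}{2 in total} & decidable (Thm.~\ref{thm:dec})\\
one computable real & linear & \multicolumn{2}{c|}{2 in total} & decidable (Thm.~\ref{thm:dec})\\
\hline
each of degree $\ge3$ & polynomial & 1 & 1 & r.e.-complete (Thm.~\ref{thm:undec})\\
$(\sqrt[3]2,\sqrt[3]4)$ & linear & 1 & 1 & r.e.-complete (Cor.~\ref{cor:linear})\\
\hline
\end{tabular}}
\end{table}

The undecidability proof does not store the counters of a machine in the clocks. We build a system with one bounded real counter whose \emph{constants} encode a machine configuration. Near counter value zero, the system behaves exactly like a scaled copy of itself in which the constants encode the next configuration. So the $n$-th step of the machine takes place at the $n$-th scale. The copy fits because a field of degree at least three has nonzero algebraic integers with coordinates at most $K$ and value much smaller than $1/K$. A quadratic field has none.

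The lower bound uses equality guards. We do not classify transcendental valuations, nor linear constraints at valuations such as $(\sqrt2,\sqrt3)$.

\subsubsection{Related work}
Miller's theorem is the closest earlier result. For integer constants, Haase, Ouaknine and Worrell \cite{HOW12} showed that two-clock reachability is equivalent to reachability in bounded one-counter automata, and our passages between clocks and a counter adapt that correspondence. Fearnley and Jurdzi\'nski \cite{FJ15} proved the problem PSPACE-complete. Chen et al.\ \cite{Chen26} did so for counter automata with one state. Like the latter, we use a layered graph that is re-entered by large negative updates, and we check control information in the digits of the counter.

Emptiness for two parametric clocks is decidable with one integer parameter \cite{BO14,GH21}. Tan and Wang \cite{TW26} recently proved it undecidable with two. There the difficulty lies in the search for a valuation, and each single valuation can be checked. Here the valuation is fixed in advance.

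Hierarchies of self-simulating systems come from G\'acs \cite{Gacs01} and from the fixed-point tilings of Durand, Romashchenko and Shen \cite{DRS12}. The use of a description that is both interpreted and copied is von Neumann's \cite{vN66}. Our task is to realize these ideas with translations of a single interval. On the decidable side we use crossing relations in the manner of Shepherdson \cite{Shep59}. Part (1) of Lemma~\ref{lem:rotation} belongs to the theory of automata on almost periodic words \cite{MSU03}, and we include a direct proof.

\subsubsection{Organization}
Section~\ref{sec:pre} defines the model and the problem. Section~\ref{sec:undec} proves undecidability from degree three on. Section~\ref{sec:dec} proves decidability up to degree two and ends with the classification.

\section{Parametric Timed Automata}
\label{sec:pre}

\subsection{Preliminaries}
Clocks range over the nonnegative reals. An \emph{expression} is a polynomial $e\in\ZZ[p_1,\dots,p_m]$ in the parameters, and it is \emph{linear} if its degree is at most one. An \emph{atomic constraint} has the form $x\sim e$ or $x-y\sim e$, where $x,y$ are clocks and ${\sim}\in\{<,\le,=,\ge,>\}$. A \emph{simple constraint} is a conjunction of atomic ones.

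A \emph{parameter valuation} is a point $\gamma\in\RR^m$. It is \emph{algebraic} if all its coordinates are, and its \emph{degree} is then $[\QQ(\gamma):\QQ]$. Algebraic numbers are represented by minimal polynomials and isolating intervals.

\subsection{Parametric timed automata and their semantics}

\begin{definition}[PTA]
A PTA $\TA$ consists of a finite set $Q$ of locations, an initial location $q_0$, a simple constraint for each location (its invariant), and finitely many transitions $(q,g,Y,q')$. The guard $g$ is a simple constraint and $Y$ is a set of clocks to be reset. A clock is \emph{parametric} if it occurs in an atomic constraint together with a parameter, and \emph{concrete} otherwise.
\end{definition}

Substituting $\gamma$ for the parameters gives a timed automaton $\TA[\gamma]$ with real constants. Its states are pairs of a location and a clock valuation that satisfies the invariant. It starts in $q_0$ with all clocks at zero. It may let time pass within the invariant, or take a transition whose guard holds and set the clocks in $Y$ to zero.

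Updates $x:=b$ with $b\in\NN$, as in \cite{Dai18}, add nothing for our purposes. One can record the last assigned value in the location and shift the constraints by integers.

\subsection{The membership problem}
A \emph{state property} $\phi$ is a Boolean combination of locations and atomic constraints. A \emph{system property} $\psi$ is either $\exists\Diamond\phi$ (some reachable state satisfies $\phi$) or $\forall\Box\phi$ (all reachable states do). The \emph{feasible region} is
\[\Gamma(\TA,\psi)=\{\gamma\mid \TA[\gamma]\models\psi\}.\]

\begin{problem}[Membership at $\gamma$]
Given $\TA$ and $\psi$, decide whether $\gamma\in\Gamma(\TA,\psi)$.
\end{problem}

Since $\forall\Box\phi$ is the negation of $\exists\Diamond\neg\phi$, we only consider $\exists\Diamond\phi$. For algebraic $\gamma$ this problem is recursively enumerable (r.e.), because the feasibility of a given sequence of transitions is a system of linear inequalities with algebraic coefficients.

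\section{Parametric timed automata with one parametric clock and one concrete clock}
\label{sec:undec}

Throughout this section $\alpha$ is a real algebraic integer of degree $d\ge3$. The \emph{coordinates} of $\tau\in\ZZ[\alpha]$ are the integers $\tau_b$ with $\tau=\sum_{b=0}^{d-1}\tau_b\alpha^b$. We work with the following model and return to clocks at the end.

\begin{definition}[Counter system]
A \emph{counter system} is a finite directed multigraph with real edge weights, together with a bound $W$. Its vertices are called states. A configuration is a pair $(i,z)$ of a state and a number $z\in[0,W]$. An edge from $i$ to $j$ of weight $w$ leads from $(i,z)$ to $(j,z+w)$, provided that $z+w\in[0,W]$. A \emph{run} is a finite sequence of such steps.
\end{definition}

The proof has three steps.
\begin{enumerate}
\item For each configuration $c$ of a counter program we define a counter system $\CS(c)$. The graph does not depend on $c$.
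\item We show that $\CS(c)$, observed on a short interval $[0,uW]$, is $\CS(c')$ scaled by $u$, where $c'$ is the successor of $c$. If $c$ is halting, there is also a direct edge to the target.
\item We deduce that the target is reachable exactly if the program halts, and implement the counter system with two clocks.
\end{enumerate}

\subsection{Small algebraic integers and counter programs}

The next lemma is the only essential use of $d\ge3$.

\begin{lemma}
\label{lem:small}
Given a rational $\varepsilon>0$, an integer $K_0\ge1$ and a residue class of integers, one can compute $v\in\ZZ[\alpha]$ and an integer $K\ge K_0$ in that class such that $0<Kv\le\varepsilon$ and all coordinates of $v,v\alpha,\dots,v\alpha^{d-1}$ have absolute value at most $K$.
\end{lemma}

\begin{proof}
This is Dirichlet's pigeonhole argument. The $(H+1)^d$ numbers with coordinates in $\{0,\dots,H\}$ are distinct and lie in an interval of length $O(H)$. So two of them differ by some $v>0$ with $v=O(H^{1-d})$. The coordinates of $v,\dots,v\alpha^{d-1}$ are $O(H)$, and we can choose $K=O(H)$ in the required class. Then $Kv=O(H^{2-d})$, which tends to $0$. A suitable pair is found by search. \qed
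\end{proof}

A \emph{counter program} has $\kappa\ge1$ counters and configurations $c\in\NN^\kappa$. The \emph{pattern} of $c$ is $Z(c)=\{k\mid c_k=0\}$. The program consists of a set $\HH$ of halting patterns and, for each $Z\subseteq\{1,\dots,\kappa\}$, a vector $\Delta(Z)\in\{-1,0,1\}^\kappa$ with $\Delta(Z)_k\ge0$ for $k\in Z$. The successor of $c$ is
\[c'=c+\Delta(Z(c)).\]
The program \emph{halts from $c$} if one of $c,c',c'',\dots$ has its pattern in $\HH$.

\begin{lemma}
\label{lem:minsky}
Whether a given counter program halts from $(0,\dots,0)$ is r.e.-complete. Moreover, for one fixed program, the set of $n$ such that it halts from $(n,0,\dots,0)$ is r.e.-complete.
\end{lemma}

\begin{proof}
Both statements hold for deterministic counter machines \cite{Minsky67}. Give such a machine one more counter for each instruction, equal to $1$ when the instruction is current and $0$ otherwise. The pattern then determines the next step and whether the machine has halted. If all the new counters are zero, the program increments that of the first instruction. \qed
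\end{proof}

\subsection{A counter system that reproduces itself}

Fix a counter program. The main part of $\CS(c)$ has the shape
\[
s_0\xrightarrow{\ \text{tests}\ }s_\kappa\xrightarrow{\ \text{row}\ }s_{\kappa+1}
\xrightarrow{\ \text{entry}\ }g^-\xrightarrow{\ \text{entry}\ }
\underset{\text{(loop)}}{g_0}\xrightarrow{\ \text{check}\ }\out .
\]
The rows form a table that describes all the other edges. A row selects a \emph{printer} $g$ and a number of turns of its loop, and the small non-integral parts of the weights then add up to a scaled copy of the described edge. One further gadget, the \emph{copier}, produces scaled copies of the rows themselves.

\subsubsection{States}
We use three lists of symbols, whose values are fixed below:
\begin{align*}
\text{heads } a:&\quad P,\ \ P-L,\ \ P+L+2^{k-1}\ (1\le k\le\kappa),\ \ L,\ \ \Lambda,\ \ W,\ \ -W;\\
\text{seeds } \sigma:&\quad 1,\ \ D,\ \ Lr_1,\dots,Lr_\kappa;\\
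\text{factors } \tau:&\quad 1,\ \ v,\ \ v\alpha,\dots,v\alpha^{d-1}.
\end{align*}
A \emph{printer} is a tuple $(a,\sigma,\tau,\pm)$ of a head, a seed, a factor and a sign. There are $\Pi=2(\kappa+6)(\kappa+2)(d+1)$ printers. The states are
\begin{itemize}
\item $\ini$, $\fin$, $\out$, $s_0,\dots,s_{\kappa+1}$, and $2\kappa$ midpoints of test branches;
\item $g^-,g_0,\dots,g_{d-1}$ for each printer $g$;
\item $g^-$ and $g_0$ for the copier $g$.
\end{itemize}
Their number $M$ depends only on $\kappa$ and $d$. Fix two bijections $\src,\tgt$ from the states to $\{0,\dots,M-1\}$ with $\src(\out)=0$ and $\tgt(s_0)=0$. For states $i,j$ and a pattern $Z$ put
\[\code(i,Z,j)=\sum_{k\in Z}2^{k-1}+2^\kappa\big(\src(i)+M\,\tgt(j)\big).\]
This is a bijection from such triples to $\{0,\dots,C-1\}$, where $C=2^\kappa M^2$.

\subsubsection{Constants}
Define, in this order,
\begin{gather*}
\ell=2\kappa+4,\qquad P=16C,\qquad \Lambda=(2\ell+1)P,\qquad L=\Pi C\Lambda,\\
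B=200\kappa L,\qquad D=(2d+2)LB^3+1 .
\end{gather*}
By Lemma~\ref{lem:small} choose $v$ and $K\ge2L$ with $K\equiv\ell P\pmod\Lambda$ and
\begin{equation}
\label{eq:eta}
\eta:=D^2Kv\max(1,|\alpha|)^d\le\frac1{100d}.
\end{equation}
Finally put
\[W=DK,\qquad u=Bv,\qquad r_k=B^{-c_k}.\]
The bound of $\CS(c)$ is $W$. Only the numbers $r_k$ depend on $c$. Since $D\equiv1\pmod\Lambda$, we have
\begin{equation}
\label{eq:Wmod}
W\equiv\ell P\pmod\Lambda .
\end{equation}
All seeds lie in $(0,D]$. All factors have absolute value at most $1$, and their coordinates have absolute value at most $K$. Also $0<uW\le\eta$.

\subsubsection{Edges other than rows}
\begin{description}
\item[Lifts.] Every state has a self-loop of weight $W-uW$.
\item[Drops.] For every ordered pair $(i,j)$ of states there is an edge from $i$ to $j$ of weight $-W+3C+\code(i,\emptyset,j)$.
\item[Tests.] For $1\le k\le\kappa$ there are two branches from $s_{k-1}$ to $s_k$, each with two edges. The \emph{positive branch} has weights $P-Lr_k$ and then $P+Lr_k$. The \emph{zero branch} has weights $P-L+Lr_k$ and then $P+L+2^{k-1}-Lr_k$.
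\item[Entries.] Each gadget $g$ has edges $s_{\kappa+1}\to g^-\to g_0$. For a printer with head $a$ their weights are $P+uW$ and $P+ua$. For the copier they are $P+2uW$ and $P-u(\ell-1)P$.
\item[Loop edges.] The printer $(a,\sigma,\tau,\pm)$ has, for $0\le b<d$, an edge from $g_b$ to $g_{(b+1)\bmod d}$ of weight $L\pm\tau_b\,\sigma v\alpha^b$. One full turn thus has weight
\[dL\pm v\sigma\tau .\]
The copier has one loop edge, from $g_0$ to itself, of weight $\Lambda-u\Lambda$.
\item[Checks.] Each printer $g$ has an edge $g_0\to\out$ for every \emph{label} $(i,Z,j)$. These $\Pi C$ edges receive distinct \emph{serial numbers} $\nu\in\{0,\dots,L/\Lambda-1\}$. The copier has an edge $g_0\to\out$ for every label of the form $(s_\kappa,Z,s_{\kappa+1})$, with $\nu=0$. In both cases the weight is
\[P-6C-\code(i,Z,j)+\nu\Lambda .\]
\end{description}

We also consider a \emph{halting edge} from $\ini$ to $\fin$ of weight $0$. It is not an edge of $\CS(c)$. Write $w_c(e)$ for the weight of $e$ at the configuration $c$.

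\begin{lemma}
\label{lem:form}
Each edge $e$ defined so far, including the halting edge, has weight
\begin{equation}
\label{eq:form}
w_c(e)=a+n\sigma\tau,\qquad n\in\ZZ,\quad |n|\le 2BK,
\end{equation}
where the integer $n$ and the symbols $a,\sigma,\tau$ do not depend on $c$.
\end{lemma}

\begin{proof}
We have $uW=BK\cdot D\cdot v$, and $uh=Bh\cdot1\cdot v$ for an integer $h$. All heads other than $\pm W$, and the number $(\ell-1)P$, have absolute value at most $2L\le K$. This covers lifts, entries and the loop edge of the copier.

The loop edges of printers have head $L$, coefficient $\pm\tau_b$ and factor $v\alpha^b$. Tests have $n=\pm1$, $\sigma=Lr_k$ and $\tau=1$. For drops take $a=-W$, and for checks and the halting edge take $a=P$. In these last cases $\sigma=\tau=1$ and $|n|\le2L$. \qed
\end{proof}

We fix the representations \eqref{eq:form} given in this proof.

\subsubsection{Rows}
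For a pattern $Z$, let $E_Z$ consist of all lifts, drops, tests, entries, loop edges and checks, together with the halting edge if $Z\in\HH$. Let $e\in E_Z$ lead from $i$ to $j$, with representation \eqref{eq:form}. We associate three objects with the pair $(e,Z)$:
\begin{itemize}
\item the printer $g=(a,\sigma,\tau,\pm)$, whose sign is that of $n$ (and $+$ if $n=0$);
\item the serial number $\nu$ of the check of $g$ with label $(i,Z,j)$;
\item the integer $t=|n|B^{1-\delta}$, where $\delta=\Delta(Z)_k$ if $\sigma$ is the symbol $Lr_k$, and $\delta=0$ otherwise.
\end{itemize}
If $Z=Z(c)$, the value of $\sigma$ at $c'$ is $B^{-\delta}$ times its value at $c$. Therefore
\begin{equation}
\label{eq:print}
u\,w_{c'}(e)=ua\pm t\,v\sigma\tau\qquad\text{if }Z=Z(c),
\end{equation}
where $\sigma$ on the right is evaluated at $c$.

The \emph{row} of $(e,Z)$ is an edge from $s_\kappa$ to $s_{\kappa+1}$ of weight
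\begin{equation}
\label{eq:row}
\rho=W-(\ell-1)P-\nu\Lambda-t\,dL .
\end{equation}
This is an integer that does not depend on $c$, and $\rho\equiv P\pmod\Lambda$ by \eqref{eq:Wmod}. Since $0\le t\le2B^3K$, we have
\[W>\rho\ge DK-2L-2dLB^3K>0.\]

The system $\CS(c)$ contains the rows of all pairs $(e,Z)$. Rows add no states and have no rows of their own, so the definition is not circular. All weights lie in $[-W,W]$.

\subsection{Runs between two lifts}

A \emph{program path} is a path without lifts and drops. Its loop edges, if any, are consecutive and belong to one gadget. It has at most $\ell$ other edges, and exactly $\ell$ if and only if it leads from $s_0$ to $\out$. In that case we call it \emph{complete}.

The \emph{rounded weight} of an edge is the integer nearest to its weight, and the \emph{error} is the weight minus the rounded weight. Both notions extend to paths by summation.

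\begin{lemma}
\label{lem:error}
Drops, rows and checks have error zero. The rounded weight of an entry or a loop edge is its head. The rounded weight of a test is obtained by replacing $r_k$ by $0$ if $c_k>0$, and by $1$ if $c_k=0$. The error of a program path with at most $W$ loop edges has absolute value less than $3/100$.
\end{lemma}

\begin{proof}
Drops, rows and checks have integer weights. An entry or a loop edge differs from its head by at most
\[2BK\cdot D\cdot v\max(1,|\alpha|)^d\le\eta.\]
If $c_k>0$, then $Lr_k\le L/B=1/(200\kappa)$. This gives the rounded weights, and shows that the tests of a program path contribute at most $1/100$ to its error.

The error of one full turn of a loop is $\pm v\sigma\tau$ or $-B\Lambda v$, so its absolute value is at most $Dv$. At most $W$ turns contribute at most $D^2Kv\le\eta$. There remain at most $d-1$ loop edges and two entries. By \eqref{eq:eta}, the total is at most $1/100+(d+2)\eta<3/100$. \qed
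\end{proof}

Loop edges have weight at least $1$. So the last statement applies to every program path that is part of a run.

\begin{definition}[Pass]
A \emph{pass} from $i$ to $j$ in $\CS(c)$ consists of the drop from $i$ to $s_0$, a complete program path, and the drop from $\out$ to $j$, subject to three conditions.
\begin{enumerate}
\item The zero branch of test $k$ is taken exactly if $c_k=0$.
\item The check has label $(i,Z(c),j)$.
\item The weight $\rho$ of the row, the serial number $\nu$ of the check and the total rounded weight $X$ of the loop edges satisfy
\begin{equation}
\label{eq:balance}
\rho+(\ell-1)P+\nu\Lambda+X=W .
\end{equation}
\end{enumerate}
\end{definition}

By the choice of $\src$ and $\tgt$,
\begin{equation}
\label{eq:code}
\code(i,\emptyset,s_0)+\sum_{k\in Z}2^{k-1}+\code(\out,\emptyset,j)=\code(i,Z,j).
\end{equation}
Together with \eqref{eq:balance}, this shows that every pass has rounded weight $-W$.

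\begin{lemma}
\label{lem:shape}
Let $z\in[W-uW,W]$.
\begin{enumerate}
\item Every run without lifts from $(i,z)$ to a configuration $(j,z')$ with $z'\le uW$ follows a pass.
\item If a pass is followed from the value $z$, all values except possibly the last lie in $[0,W]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{rounded value} at a point of a path is $W$ plus the rounded weight accumulated so far.

(1) If the run has three or more drops, cut it just after the third. The drops divide what remains into at most three program paths, possibly empty, which we call \emph{segments}. By Lemma~\ref{lem:error}, the rounded value differs from the true value by at most $\eta+9/100<1/4$. Being an integer, it lies in $[0,W]$. If the run has at most two drops, its last rounded value is $0$.

Call a rounded value \emph{low} if it is less than $4C$, and \emph{high} if it is greater than $W-4C$. A drop starts at a high value and ends at a low one. So both ends of each segment are low or high. The rounded weight of a segment is therefore
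\[\xi W+f',\qquad |f'|<8C,\]
where $\xi=1$ if it goes from low to high, $\xi=-1$ if it goes from high to low, and $\xi=0$ otherwise.

Let the segment have $\ell'$ edges that are not loop edges. Its rounded weight is congruent to $\ell'P+f$ modulo $\Lambda$. Here $f$ is the sum of the terms $2^{k-1}$ on its test edges, together with the term $-6C-\code(\cdot)$ of its check if it has one. Thus $-7C<f<C$. By \eqref{eq:Wmod},
\[(\ell'-\xi\ell)P+(f-f')\equiv0\pmod{(2\ell+1)P}.\]
Since $|f-f'|<15C<P$, it follows that $f=f'$ and $\ell'\equiv\xi\ell\pmod{2\ell+1}$. As $0\le\ell'\le\ell$, we conclude the following.
\begin{itemize}
\item The case $\xi=-1$ is impossible.
\item If $\xi=0$, then $\ell'=0$ and $f=0$. The segment consists of loop edges and has rounded weight $0$, so it is empty.
\item If $\xi=1$, the segment is complete. Its rounded weight is $W+f$, and $f<-5C$.
\end{itemize}

The first segment starts high. So it is empty and is followed by a drop, after which the rounded value is low and at least $3C$. If there were no second drop, the second segment would be empty and the run could not end at rounded value $0$. Hence there is a second drop, and the second segment is complete.

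Let $Z$ be the set of tests at which this segment takes the zero branch, let $\lambda$ be the label of its check, and let $j'$ be the target of the second drop. By \eqref{eq:code}, the rounded value after the second drop is
\[\code(i,Z,j')-\code(\lambda)<C .\]
A third drop would be preceded by another complete segment. It would then leave a rounded value less than $C-5C+4C=0$, which is impossible. So the run has exactly two drops and its third segment is empty. Therefore $j'=j$, the displayed value is $0$, and $\lambda=(i,Z,j)$.

Suppose that $Z\ne Z(c)$, and consider the first test at which they differ. The rounded value before this test is less than $5C+(2\kappa-2)P$. The first edge of the chosen branch has rounded weight $P-L$, which makes the rounded value negative. So $Z=Z(c)$. Finally, \eqref{eq:balance} says exactly that the complete segment has rounded weight $W+f$.

(2) After the first drop the rounded value is at least $3C$, and before the last drop it is at most $W-3C$. All rounded weights in between are positive. By \eqref{eq:balance} there are at most $W$ loop edges, so Lemma~\ref{lem:error} applies and the true values lie in $[0,W]$. \qed
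\end{proof}

We can now show that the passes of $\CS(c)$ reproduce the next system. Let $\CS^+(c')$ be $\CS(c')$, with the halting edge added if $Z(c)\in\HH$.

\begin{lemma}
\label{lem:copy}
The weights of the passes from $i$ to $j$ in $\CS(c)$ are exactly the numbers
\[-W+uW+u\,w_{c'}(e),\]
where $e$ ranges over the edges from $i$ to $j$ in $\CS^+(c')$.
\end{lemma}

\begin{proof}
The errors of the two edges of a test branch cancel. So the weight of a pass is $-W$ plus the errors of its entries and loop edges. Consider a pass through the row of $(e,Z)$, with associated objects $g,\nu,t$ and weight $\rho$.

Suppose first that it makes $t'$ turns in a printer and leaves by the check with serial number $\nu'$. By \eqref{eq:row}, condition \eqref{eq:balance} reads
\[\nu'\Lambda+t'dL=\nu\Lambda+t\,dL .\]
Both $\nu\Lambda$ and $\nu'\Lambda$ lie in $[0,L)$, so $\nu'=\nu$ and $t'=t$. The serial number identifies the printer and the label. Hence the printer is $g$, we have $Z=Z(c)$, and the pass has the same endpoints as $e$. By \eqref{eq:print}, its error is
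\[uW+ua\pm t\,v\sigma\tau=uW+u\,w_{c'}(e).\]
Conversely, these choices define a pass for every $e\in E_{Z(c)}$. This accounts for all edges of $\CS^+(c')$ other than rows.

Suppose now that the pass makes $t'$ turns in the copier. The labels of the copier's checks force it to lead from $s_\kappa$ to $s_{\kappa+1}$. Condition \eqref{eq:balance} reads $t'\Lambda=W-(\ell-1)P-\rho$. By \eqref{eq:row}, this has exactly one solution $t'\in\NN$ for every row, so every row gives such a pass. Its error is
\[2uW-u(\ell-1)P-t'u\Lambda=uW+u\rho .\]
Rows have the same weights at $c$ and at $c'$, so this accounts for the rows. \qed
\end{proof}

\subsection{Reduce halting to the reachability problem}

A run is \emph{successful} if it leads from $(\ini,0)$ to $(\fin,0)$.

\begin{lemma}
\label{lem:halt}
$\CS(c)$ has a successful run if and only if the program halts from $c$.
\end{lemma}

\begin{proof}
Consider a step $(i,z)\to(j,z+w)$ of $\CS^+(c')$. In $\CS(c)$, the lift takes $(i,uz)$ to the value $uz+W-uW\in[W-uW,W]$. By Lemmas~\ref{lem:copy} and~\ref{lem:shape}(2), a pass then leads to $(j,u(z+w))$. So a successful run of $\CS^+(c')$ gives one of $\CS(c)$. If $Z(c)\in\HH$, the halting edge is a successful run of $\CS^+(c')$. The ``if'' direction follows by induction on the halting time.

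Conversely, take a successful run of $\CS(c)$. It starts with a lift, since no other edge is enabled at $(\ini,0)$. Split the run just before each lift. A lift is enabled only at values in $[0,uW]$, so every piece starts and ends in this interval. By Lemma~\ref{lem:shape}(1), every piece is a lift followed by a pass. By Lemma~\ref{lem:copy}, it leads from some $(i,z)$ to $(j,z+u\,w_{c'}(e))$, where $e$ is an edge from $i$ to $j$ in $\CS^+(c')$. Dividing the values by $u$ gives a successful run of $\CS^+(c')$ with strictly fewer steps.

If the program does not halt from $c$, no halting edge is ever added. We would then obtain successful runs of $\CS(c),\CS(c'),\CS(c''),\dots$ with strictly decreasing lengths, which is impossible. \qed
\end{proof}

\begin{theorem}[Degree at least three]
\label{thm:undec}
Let $\gamma$ be any real algebraic valuation of degree at least three. Membership at $\gamma$ is r.e.-complete for properties $\exists\Diamond q$, with $q$ a location, and dense-time PTAs with polynomial constraints, one parametric clock $x$ and one concrete clock $y$. This holds without invariants, and with guards built only from constraints $x=e$, $y=n$ and $y\le n$, where $n\in\NN$.
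\end{theorem}

\begin{proof}
By the primitive element theorem, some integer linear combination of the coordinates of $\gamma$ generates $\QQ(\gamma)$. A positive integer multiple $\alpha$ of it is an algebraic integer of degree at least three. Every element of $\ZZ[\alpha]$ is then the value at $\gamma$ of an expression, which we can compute.

Given a counter program, construct $\CS(0,\dots,0)$. All $r_k$ equal $1$, so its weights lie in $\ZZ[\alpha]$. The PTA has a location for each state, with $\ini$ initial, and one more location $q$. Its transitions are as follows.
\begin{itemize}
\item Every location has a self-loop with guard $y=3W$ that resets $y$.
\item Every edge from $i$ to $j$ of weight $w$ gives a transition from $i$ to $j$ that resets $x$. Its guard is $x=e\wedge y\le W$, where the expression $e$ has value $3W+w$ at $\gamma$.
\item There is a transition from $\fin$ to $q$ with guard $x=0\wedge y=0$.
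\end{itemize}
A configuration $(i,z)$ is represented by location $i$ with $x=0$ and $y=z$. After a total delay congruent to $w$ modulo $3W$, we have $y\equiv z+w\pmod{3W}$. Since $z+w\in[-W,2W]$, the condition $y\le W$ implies that $y=z+w\in[0,W]$. Conversely, if $z+w\in[0,W]$, then taking the self-loop whenever it is enabled gives $y=z+w$.

So the transitions that reset $x$ simulate exactly the steps of the counter system. By Lemma~\ref{lem:halt}, $q$ is reachable if and only if the program halts from $(0,\dots,0)$. Lemma~\ref{lem:minsky} completes the proof. \qed
\end{proof}

\begin{corollary}
\label{cor:linear}
With one parametric and one concrete clock, membership for properties $\exists\Diamond q$ is r.e.-complete
\begin{enumerate}
\item at $(\sqrt[3]2,\sqrt[3]4)$, for linear constraints;
\item at $(\sqrt[3]2,\sqrt[3]4,3-\sqrt[3]2-\sqrt[3]4)$, for constraints that compare a clock with a single parameter or a natural number.
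\end{enumerate}
\end{corollary}

\begin{proof}
Take $\alpha=\sqrt[3]2$. Every weight has the form $w=n_0+n_1\alpha+n_2\alpha^2$, which gives (1). For (2), choose an integer $k\ge|n_1|,|n_2|$. At the stated valuation all three parameters are positive, and
\[w=(n_1+k)p_1+(n_2+k)p_2+kp_3+(n_0-3k).\]
Add a multiple of $3W$ to make the last term positive. The resulting delay is produced by a chain of transitions that reset $x$ and have guards $x=p_1$, $x=p_2$, $x=p_3$ or $x=1$. Give the new locations the self-loop for $y$, and add $y\le W$ to the last guard. The proof of Theorem~\ref{thm:undec} applies unchanged. \qed
\end{proof}

\begin{corollary}
\label{cor:fixed}
There are a PTA $\TA$ with linear constraints in five parameters, one parametric clock and one concrete clock, and a location $q$, such that it is undecidable whether a given point of $\QQ(\sqrt[3]2)^5$ belongs to $\Gamma(\TA,\exists\Diamond q)$.
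\end{corollary}

\begin{proof}
Take $\alpha=\sqrt[3]2$ and the fixed program of Lemma~\ref{lem:minsky}. By \eqref{eq:form} and \eqref{eq:row}, each weight of $\CS(n,0,\dots,0)$ is the value of a linear expression, independent of $n$, at
\[\gamma_n=(\alpha,\ \alpha^2,\ B^{-n},\ B^{-n}\alpha,\ B^{-n}\alpha^2).\]
Use these expressions in the PTA of Theorem~\ref{thm:undec}. Then $\gamma_n$ is feasible if and only if the program halts from $(n,0,\dots,0)$. \qed
\end{proof}

\section{Parametric timed automata with two clocks at quadratic valuations}
\label{sec:dec}

The notation of this section is independent of the previous one. Let $\theta$ be a computable irrational number and put $G=\ZZ+\ZZ\theta$. Elements of $G$ are given by their two coordinates, and their order is decidable. A \emph{$G$-interval} is a bounded interval with endpoints in $G$, possibly a single point or empty.

We decide reachability for two-clock automata with constants in $G$ in three steps.
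\begin{enumerate}
\item We analyse systems of exact translations, viewed as finite automata that walk along the orbit of a circle rotation.
\item We extend the analysis to steps whose length is chosen from an interval.
\item We reduce two-clock automata to systems of such steps.
\end{enumerate}

\subsection{Exact translations}

A \emph{translation system} is a finite directed multigraph in which each edge carries a $G$-interval $I$ and a number $b\in G$. An edge from $i$ to $j$ leads from $(i,z)$ to $(j,z+b)$ if $z\in I$. For a start configuration with value in $G$, let $U_j$ be the set of values reachable at state $j$.

\begin{lemma}
\label{lem:rotation}
For translation systems with a start value in $G$, the following hold.
\begin{enumerate}
\item It is decidable whether a given $z\in G$ belongs to $U_j$.
\item The closure of $U_j$ is a finite union of closed $G$-intervals.
\end{enumerate}
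\end{lemma}

\begin{proof}
The reachable values form a bounded subset of $G$. Each is determined by its integer part and by its coefficient $n$ of $\theta$. Store the integer part in the state, and call $n$ the \emph{position}. Whether an edge is enabled, and which integer part results, depends only on the state and on where $n\theta$ lies on the circle $\RR/\ZZ$ relative to finitely many multiples of $\theta$.

After subdividing edges, we obtain an automaton with a finite state set $F$ that walks on $\ZZ$ by moves $-1$, $0$ and $+1$. Its moves at each position are computable. We can also compute $N$ with the following property. Cut the circle at the points $k\theta$ with $|k|\le N$. For $|n|>N$, the moves available at $n$ depend only on the open arc $\lambda_n$ that contains $n\theta$. We take $N$ so large that the start position, and the queried position in (1), lie in $[-N,N]$. We treat $n>N$, the case $n<-N$ being symmetric.

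(1) For $H\ge1$, let $E_H(n)\subseteq F\times F$ consist of the pairs $(f,f')$ such that the automaton can go from $(f,n)$ to $(f',n)$ within the positions $n,\dots,n+H-1$. Put $E_0(n)=\emptyset$. Then
\begin{equation}
\label{eq:exc}
E_{H+1}(n)=\Phi_n\big(E_H(n+1)\big).
\end{equation}
Here $\Phi_n(E)$ is the reflexive and transitive closure of the following relation: make a stationary move at $n$, or move right, apply $E$ and move back left. The map $\Phi_n$ is monotone and depends only on $\lambda_n$ and $\lambda_{n+1}$. So $E_H(n)$ is the least element of the image of $\Phi_n\circ\dots\circ\Phi_{n+H-1}$.

Among all these compositions with $n>N$ and $H\ge1$, choose one whose image has the fewest elements. Say that it starts at $n_0$ and has length $h$. The same composition starts at every $n_1>N$ for which $n_1\theta$ is close enough to $n_0\theta$, and such $n_1$ occur with bounded gaps. For $H\ge h$, the image of the composition of length $H$ starting at $n_1$ is contained in that of length $h$. By minimality the two images are equal, so $E_H(n_1)=E_h(n_1)$. By \eqref{eq:exc} and the bounded gaps, there is an $H\ge1$ such that
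\begin{equation}
\label{eq:stable}
E_{H+1}(n)=E_H(n)\qquad\text{for all }n>N .
\end{equation}

For a given $H$, condition \eqref{eq:stable} is decidable. Indeed, it depends only on the set of words $\lambda_n\cdots\lambda_{n+H+1}$ that occur, and a word of arcs $A_0\cdots A_{H+1}$ occurs if and only if the open set $\bigcap_k(A_k-k\theta)$ is nonempty. So we can find $H$ by search. By \eqref{eq:exc}, condition \eqref{eq:stable} implies that $E_{H'}=E_H$ for all $H'\ge H$.

Every excursion to the right of $N$ can therefore be replaced by one that does not pass $N+H$, and similarly on the left. Question (1) is thus a reachability question in a computable finite graph.

(2) Let $R_n\subseteq F$ be the set of states reachable at position $n$. A run to position $n+1$ has a last visit to $n$. So $R_{n+1}$ is obtained from $R_n$ by a move to the right followed by $E_H(n+1)$. Hence
\[R_{n+1}=T_{n\theta}(R_n)\qquad(n>N),\]
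where the map $T_\varphi\colon2^F\to2^F$ is defined, and locally constant in $\varphi$, outside the finite subset $Y=\{k\theta\mid -N-H-1\le k\le N\}$ of the circle.

Let $\Omega(\varphi)$ be the set of all $R\subseteq F$ such that $(\varphi,R)$ is the limit of a subsequence of $(n\theta,R_n)_{n>N}$. It has three properties.
\begin{itemize}
\item $\Omega(\varphi)\ne\emptyset$, since every tail of the sequence $n\theta$ is dense.
\item $\Omega(\varphi')\subseteq\Omega(\varphi)$ for all $\varphi'$ near $\varphi$, since the set of subsequential limits is closed and $2^F$ is finite.
\item $\Omega(\varphi+\theta)=T_\varphi(\Omega(\varphi))$ for $\varphi\notin Y$. The inclusion $\supseteq$ follows from local constancy. For $\subseteq$, pass to a subsequence along which the preceding set $R_{n-1}$ is constant.
\end{itemize}

Let $O$ be the set of points at which $|\Omega(\varphi)|$ is minimal. By the second property, $O$ is open and $\Omega$ is locally constant on it. By the third, $\varphi\in O\setminus Y$ implies $\varphi+\theta\in O$. Finitely many translates $O,O+\theta,\dots,O+k\theta$ cover the circle. So every point outside $O$ lies in one of $Y+\theta,\dots,Y+k\theta$. The complement of $O$ is therefore a finite set of multiples of $\theta$, and $\Omega$ is constant on each component of $O$.

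Take $\varphi\in O$ and $R\in\Omega(\varphi)$. There are $n>N$ with $R_n=R$ and $n\theta$ arbitrarily close to $\varphi$. So $R_n\in\Omega(n\theta)$ holds for some $n>N$, and by the third property it holds for all larger $n$.

It follows that, for each $f\in F$, the closure of $\{n\theta\mid n>N,\ f\in R_n\}$ consists of finitely many multiples of $\theta$ and the closed set
\[\{\varphi\mid f\in R\text{ for some }R\in\Omega(\varphi)\}.\]
The latter is a union of components of $O$ and of points outside $O$. Adding the positions $n\le N$ and restoring the integer parts proves (2). \qed
\end{proof}

The proof of part (2) is not effective, but the statement suffices for the next lemma.

\begin{lemma}
\label{lem:compare}
Let $U$ and $V$ be the sets of values reachable at given states of two translation systems with start values in $G$, and let $J$ be an open $G$-interval. It is decidable whether $z'-z\in J$ for some $z\in U$ and $z'\in V$.
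\end{lemma}

\begin{proof}
A positive answer is found by enumerating runs. We show that a negative answer has a finite certificate.

Call a set $X$ of configurations of a translation system \emph{certified} if
\begin{itemize}
\item at each state it is a finite union of closed $G$-intervals;
\item it contains the start configuration; and
\item only finitely many configurations of $X$ have a successor outside $X$, and none of these is reachable.
\end{itemize}
The configurations of $X$ with a successor outside $X$ form a computable finite union of $G$-intervals at each state. So being certified is decidable by Lemma~\ref{lem:rotation}(1). By induction on runs, a certified set contains all reachable configurations.

The closure of the reachable set is certified. It has the required form by Lemma~\ref{lem:rotation}(2). A step can leave it only from an endpoint of the interval $I$ of an edge, and never from a reachable configuration.

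Since $J$ is open, the answer does not change when $U$ and $V$ are replaced by their closures. So the answer is negative if and only if it is negative for some pair of certified sets. Such pairs can be enumerated and tested, and we run both searches in parallel. \qed
\end{proof}

\subsection{Steps of variable length}

In an \emph{interval system}, each edge carries three $G$-intervals $I,I',J$. An edge from $i$ to $j$ leads from $(i,z)$ to $(j,z')$ for all reals $z\in I$ and $z'\in I'$ with $z'-z\in J$.

\begin{lemma}
\label{lem:interval}
It is decidable whether an interval system has a run from $(i_0,0)$ to $(i_1,0)$.
\end{lemma}

\begin{proof}
To handle strict inequalities we use \emph{signed configurations} $(i,s,z)$, with $s\in\{-1,0,1\}$ and $z\in G$. An edge gives a \emph{signed step} from $(i,s,z)$ to $(j,s',z')$ if there are reals $e,e'$ of signs $s,s'$ such that the edge leads from $(i,z+\varepsilon e)$ to $(j,z'+\varepsilon e')$ for all small $\varepsilon>0$. The step is \emph{tight} if $z'-z$ is an endpoint of $J$. Otherwise $z'-z$ is in the interior of $J$, and the step is \emph{slack}.

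Let $I^s$ be the $G$-interval of all $z$ such that $z+\varepsilon s\in I$ for all small $\varepsilon>0$. A slack step exists exactly if $z\in I^s$, $z'\in (I')^{s'}$ and $z'-z$ is in the interior of $J$. A tight step with $z'-z=b$ exists exactly if $z\in I^s\cap((I')^{s'}-b)$ and a decidable condition on $J,b,s,s'$ holds. So the tight steps form a translation system with states $(i,s)$.

Suppose that there is a signed run from $(i_0,0,0)$ to $(i_1,0,0)$, with values $z_0,\dots,z_n$. The witnesses $(e,e')$ of a step may be multiplied by any positive number. So they can be joined into one sequence $e_0,\dots,e_n$ with $e_0=e_n=0$. For small $\varepsilon>0$, the values $z_t+\varepsilon e_t$ form a run of the interval system.

Conversely, let $z_0=0,z_1,\dots,z_n=0$ be the values of a run. Keep its edges and its first and last values, and replace all intervals by their closures. The solutions form a nonempty compact polytope. Let $z^*$ be a vertex of it. For $0<\varepsilon\le1$, the point $z^*+\varepsilon(z-z^*)$ satisfies the original constraints.

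Divide $0,\dots,n$ into maximal blocks in which each difference $z^*_{t+1}-z^*_t$ is an endpoint of the corresponding $J$. Each block contains a $t$ such that $z^*_t$ is $0$ or an endpoint of some interval $I$ or $I'$. Otherwise the values in that block could be shifted slightly in both directions, and $z^*$ would not be a vertex. In particular, all $z^*_t$ lie in $G$. With the signs of $z_t-z^*_t$, they form a signed run.

Call a signed configuration an \emph{anchor} if its value is $0$ or an endpoint of some $I$ or $I'$. There are finitely many anchors, and the signed run just found has at most one slack step between consecutive anchors. So it suffices to decide, for each pair of anchors, whether a signed run with at most one slack step leads from the first to the second.

Without a slack step, this is Lemma~\ref{lem:rotation}(1). With one, fix its edge and its signs $s,s'$. Let $U$ be the set of values in $I^s$ at its source that can be reached from the first anchor by tight steps. Let $V$ be the set of values in $(I')^{s'}$ at its target from which tight steps lead to the second anchor. Both are reachable sets of translation systems: add an edge with $b=0$ to impose the interval, and reverse all edges in the case of $V$. Lemma~\ref{lem:compare}, applied to the interior of $J$, decides the question. \qed
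\end{proof}

\subsection{Reduce two clocks to one variable}

\begin{lemma}
\label{lem:clocks}
Reachability of a state property is decidable for two-clock timed automata when all constants of the automaton and of the property lie in $G$.
\end{lemma}

\begin{proof}
We may assume that the initial invariant holds at zero. At each location, write the state property as a disjunction of simple constraints. For each disjunct, add a transition with that guard which resets both clocks and enters a new target location. We construct an interval system that records the location and the value $z=y-x$, at the start and after each transition that resets a clock. At these moments one clock is zero, so $z$ determines both.

Suppose that the automaton contains $a$ atomic constraints. Between two resets, each of them changes its truth value at most twice. So time is divided into at most $2a+1$ intervals on which all truth values are constant. If a location is entered twice within one such interval, the part in between can be replaced by a delay. It therefore suffices to consider sequences of at most $(2a+1)|Q|+1$ transitions in which only the last resets a clock.

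Fix such a sequence. Let $t_x,t_y$ be the times of the preceding resets of $x$ and $y$, so that $z=t_x-t_y$, and let $t$ be the time of the last transition. Invariants are convex, so they only need to be checked just before and just after each transition. The guards, the invariants and the order of events are then difference constraints on $t_x$, $t_y$ and the firing times, with constants in $G$. Fourier--Motzkin elimination of the firing times other than $t$ preserves this form. It leaves one interval for each of $t_x-t_y$, $t-t_x$ and $t-t_y$.
\begin{itemize}
\item If only $x$ is reset, then $z'=t-t_y$ and $z'-z=t-t_x$.
\item If only $y$ is reset, then $z'=t_x-t$ and $z'-z=t_y-t$.
\item If both are reset, then $z'=0$, and eliminating $t$ leaves an interval for $z$.
\end{itemize}
In each case we obtain an edge $(I,I',J)$, except that the intervals may be unbounded.

Let $A$ be a positive integer greater than the absolute value of every constant. Two states with the same location, the same value of $x$ and $y-x>A$ satisfy the same constraints. This relation between them persists until $y$ is reset, when they become equal. So all values $z'>A$ may be replaced by $A+1$, and likewise all values $z'<-A$ by $-A-1$.

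Split each edge according to whether $z'>A$, $z'<-A$ or $|z'|\le A$. In the first two cases, project onto $z$ and set $z'$ to the replacement value. All values now lie in $[-A-1,A+1]$, so all intervals can be taken bounded. The target location is reachable exactly if it is reachable with value $0$ in this interval system. Lemma~\ref{lem:interval} decides that. \qed
\end{proof}

\begin{theorem}[Degree at most two]
\label{thm:dec}
For dense-time PTAs with two clocks, both of which may be parametric, and for properties $\exists\Diamond\phi$ and $\forall\Box\phi$, membership at $\gamma$ is decidable in each of the following cases.
\begin{enumerate}
\item The expressions are polynomial, and $\gamma$ is algebraic of degree at most two. Here $\gamma$ may be part of the input.
\item The expressions are linear in a single parameter, and $\gamma$ is a fixed computable real.
\end{enumerate}
\end{theorem}

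\begin{proof}
In case (1), compute a real quadratic irrational $\theta$ with $\QQ(\gamma)\subseteq\QQ+\QQ\theta$. Multiplying all constants by a common denominator only changes the unit of time, and puts them in $G$. In case (2), a rational $\gamma$ is covered by (1), and otherwise we take $\theta=\gamma$. In both cases Lemma~\ref{lem:clocks} applies. \qed
\end{proof}

Theorems~\ref{thm:undec} and~\ref{thm:dec} together give the classification.

\begin{corollary}
Let $\gamma$ be a real algebraic valuation. Membership at $\gamma$ for dense-time two-clock PTAs with polynomial constraints is decidable if and only if $[\QQ(\gamma):\QQ]\le2$. The same holds when one of the two clocks is required to be concrete. In particular, reachability for two-clock timed automata with constants in a fixed real number field $\mathbb{F}$ is decidable if and only if $[\mathbb{F}:\QQ]\le2$.
\end{corollary}

\end{document}
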